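\documentclass[3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\biboptions{sort&compress}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\Z{\mathbb{Z}}
\def\cP{\mathcal{P}}
\def\cS{\mathcal{S}}
\def\cN{\mathcal{N}}
\def\eps{\varepsilon}

\begin{document}

\begin{frontmatter}

\title{The Limit of Almost-Everywhere Chirp Identifiability:\\ Exactly $2K+1$ Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
It is proved that almost every mixture of $K\geq2$ chirps is determined by $N$ noiseless samples, up to the order and the aliasing of its components, if and only if $N\geq 2K+1$. This holds for every choice of distinct sampling instants, including the regular grid, and sufficiency needs no prior bound on the chirp rates. At the previously known lower bound $N=2K$, an open set of mixtures has at least $2^{\lfloor K/2\rfloor}$ decompositions, however small the prior bound is. For regular sampling and a sufficiently small prior bound, another open set is identifiable at $N=2K$. The results extend to polynomial phases of any degree $d\geq2$, for which the exact almost-everywhere threshold is $\lfloor K(d+2)/2\rfloor+1$.
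\end{abstract}

\end{frontmatter}

\section{Introduction}

A linear chirp is a complex exponential with a quadratic phase. Signals in radar and sonar are commonly modeled as sums of a few chirps \cite{klauder}, and the task is to recover the amplitude, initial frequency and chirp rate of each one from samples of the sum. This can succeed only if the samples determine the chirps, so it is important to know how many samples that takes.

Most of the literature concerns algorithms. Transform methods locate peaks in a two-dimensional spectrum \cite{ozaktas,xia}, and sparse methods select a few chirps by optimization \cite{yangxi}. These works do not determine the smallest sample size. That question was taken up by Yang, Ge and Wang \cite{ygw}, whose paper is the closest to ours. They obtained the lower bound $N\geq2K$ by a rank argument, and they expressed identifiability as uniqueness in a rank-constrained matrix problem. Their evidence that the bound is attained is numerical recovery for $K=2,3,4$, which does not exclude a second solution. For $K\geq2$, no sample size is proved sufficient there.

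Sufficient sample sizes are known in related settings. For $K$ sinusoids on a regular grid, the result of Wax and Ziskind \cite{wax} gives uniqueness with probability one if $2N>3K$. For an identifiable analytic model with $m$ real parameters, $m+1$ random scalar measurements determine a given parameter and $2m+1$ determine all parameters; see Sontag \cite{sontag} and the recent extension \cite{alberti}. The latter results need randomly chosen measurements and do not cover a prescribed set of instants.

A third line of work studies uniqueness through secant varieties. Second-order criteria for generic uniqueness go back to the theory of weak defectivity \cite{cc,cov}. Massarenti and Mella \cite[Theorem 1.5]{mm} reduced generic uniqueness for $K$ summands to a rank condition for $K+1$ summands, under a nondegeneracy assumption. For chirps these hypotheses would still have to be verified, and the rank condition requires $N\geq2K+2$.

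This paper determines the exact sample size for almost every signal. Our findings are as follows, with $K\geq2$ and with uniqueness understood up to the order and the aliasing of the components.
\begin{itemize}
\item Any $2K+1$ distinct sampling instants identify almost every mixture of $K$ chirps. No prior bound on the frequencies or chirp rates is needed.
\item The number $2K+1$ cannot be lowered. For any $2K$ instants and any positive bound on the chirp rates, an open set of mixtures has at least $2^{\lfloor K/2\rfloor}$ decompositions that obey the bound.
\item For every $K$, an open set of mixtures is identifiable from $2K$ regularly spaced samples, provided that the prior bound on the chirp rates is below an explicit, very small constant depending on $K$.
\item All three statements hold for phases of degree $d\geq2$, with $N>2K$ and $N=2K$ replaced by $2N>K(d+2)$ and $2N=K(d+2)$.
\end{itemize}

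Section \ref{sec:problem} sets up the problem. Section \ref{sec:theory} treats sample sizes below and above the parameter count, and Section \ref{sec:critical} treats the case of equality. Section \ref{sec:examples} gives two exact examples, and Section \ref{sec:conclusion} concludes.

\section{Problem Description}\label{sec:problem}

The model of \cite{ygw} is
\begin{equation}
y[n]=\sum_{k=1}^K s_ke^{i2\pi(f_kn+\tau_kn^2)},\quad 0\leq n\leq N-1, \label{eq:chirp}
\end{equation}
with a prior bound $|\tau_k|\leq\delta$. We work with a more general model. Let $\cS\subset\R$ be a set of $N$ sampling instants; \emph{regular sampling} means $\cS=\{0,\dots,N-1\}$. A function of $t$ is identified with its vector of values on $\cS$, products are entrywise, and $\C^N$ is regarded as a real vector space. Let $\cP_d$ be the space of real polynomials of degree at most $d$. A \emph{component of degree $d$} is a vector $e^{\alpha+ip}$ with $\alpha\in\R$ and $p\in\cP_d$.

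Fix $K\geq2$ and degrees $d_1,\dots,d_K\geq1$. The samples are
\begin{equation}
F(v)=\sum_{k=1}^Kx_k,\qquad x_k=e^{\alpha_k+ip_k},\quad p_k\in\cP_{d_k}, \label{eq:model}
\end{equation}
where the parameter vector $v=(\alpha_k,p_k)_{k=1}^K$ ranges over $\R^m$ with
\[
m=\sum_{k=1}^K(d_k+2).
\]
The model \eqref{eq:chirp} has $d_k=2$, $m=4K$ and $s_k=e^{\alpha_k+ip_k(0)}$. ``Almost every'' and ``null'' refer to Lebesgue measure.

A \emph{decomposition} of $y\in\C^N$ is an unordered list of vectors $x_1',\dots,x_K'$ with sum $y$, where $x_k'$ is zero or a component of degree $d_k$. We call $v$ \emph{identifiable} if $F(v)$ has exactly one decomposition.

Suppose that all degrees equal $d$. The \emph{rate} $\tau_k$ is the coefficient of $t^d$ in $p_k/(2\pi)$, and $\Theta_\delta$ is the set of $v$ with $|\tau_k|\leq\delta$ for all $k$. A decomposition is \emph{$\delta$-admissible} if each nonzero member can be written with a rate in $[-\delta,\delta]$. We call $v\in\Theta_\delta$ \emph{$\delta$-identifiable} if $F(v)$ has exactly one $\delta$-admissible decomposition.

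We assume $N>\max_kd_k$ throughout, since otherwise a single component already has a continuum of parameter values. A component then determines $\alpha$, and it determines $p$ modulo the discrete group of polynomials that map $\cS$ into $2\pi\Z$. This is the unavoidable aliasing \cite{mckilliam}. In \eqref{eq:chirp} it identifies $(f,\tau)$ with $(f+1,\tau)$ and $(f+\frac12,\tau+\frac12)$. Thus, for $\delta<\frac14$ and frequencies taken modulo $1$, $\delta$-identifiability is exactly uniqueness of $\{s_k,f_k,\tau_k\}_{k=1}^K$.

We use the following standard facts of real algebraic geometry \cite{bcr}. A set defined by a first-order formula in polynomial inequalities is semialgebraic. A semialgebraic set of positive measure has interior points. A nonempty semialgebraic set $\Gamma$ satisfies $\dim(\overline\Gamma\setminus\Gamma)<\dim\Gamma$. Finally, the number of nonsingular solutions of a square polynomial system is at most the product of the degrees (B\'ezout's bound).

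\section{Theory}\label{sec:theory}

We begin with the lower bound of \cite[Theorem 1]{ygw}, in the almost-everywhere form that we need.

\begin{thm}\label{thm:below}
If $2N<m$, then almost every $v$ is a limit of parameter vectors that give the same samples and different decompositions.
\end{thm}

\begin{proof}
Since $F$ is analytic, $dF$ attains its maximal rank on an open set with null complement. This rank is at most $2N<m$. By the constant rank theorem, the fiber of $F$ through a point of that set is locally a manifold of positive dimension. A single decomposition accounts for only a discrete set of parameter vectors.
\end{proof}

Our main result shows that one real measurement beyond the parameter count is enough.

\begin{thm}\label{thm:above}
Let $K\geq2$ and let $\cS$ be any set of $N$ real instants. If $2N>m$ and $N\geq\max_kd_k+2$, then almost every $v\in\R^m$ is identifiable. In particular, almost every mixture of $K$ chirps is identifiable from any $N\geq2K+1$ instants.
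\end{thm}

The proof rests on three lemmas. The degeneration to a block diagonal matrix follows the tropical method for secant dimensions \cite{draisma,lmr}. We make one block a circuit in the sense of \cite[Chapter 9]{gkz}, so that the limit also controls second derivatives.

Call two finite nonempty sets $I,J\subset\R$ \emph{non-overlapping} if the open intervals $(\min I,\max I)$ and $(\min J,\max J)$ are disjoint. This always holds if one of the sets is a singleton. Put
\[
\Omega(I,J)=(I\times\{1\})\cup(J\times\{-1\}),\qquad
a_d(t,\sigma)=[1,\sigma,\sigma t,\dots,\sigma t^d]^\top .
\]
Let $A_d(I,J)$ be the matrix with columns $a_d(t,\sigma)$, $(t,\sigma)\in\Omega(I,J)$.

\begin{lem}\label{lem:block}
Let $d\geq1$ and let $I,J$ be non-overlapping.
\begin{enumerate}
\item[(a)] If $|I|+|J|=d+2$, then $A_d(I,J)$ is invertible.
\item[(b)] If $|I|+|J|=d+3$ and $|I|,|J|\geq2$, then $A_d(I,J)$ has full row rank. For any nonzero $c$ in its kernel, the bilinear form $(q,\tilde q)\mapsto\sum c_{t,\sigma}q(t)\tilde q(t)$ is nondegenerate on $\cP_d$.
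\end{enumerate}
\end{lem}

\begin{proof}
(a) A relation among the rows gives $\rho\in\R$ and $q\in\cP_d$ with $q=-\rho$ on $I$ and $q=\rho$ on $J$. By Rolle's theorem, $q'$ has at least $(|I|-1)+(|J|-1)=d$ distinct zeros. Hence $q$ is constant, and so $q=\rho=0$.

(b) Deleting any column leaves an invertible matrix by (a). The kernel is therefore spanned by a real vector $c$ with no zero entry, and $\langle u,\tilde u\rangle=\sum c_{t,\sigma}u_{t,\sigma}\tilde u_{t,\sigma}$ is nondegenerate on $\R^{d+3}$. With respect to this form, the row space is the orthogonal complement of the all-ones row $\mathbf 1$. Since $\mathbf 1$ belongs to the row space, the radical of the form on the row space is $\R\mathbf 1$. The form is thus nondegenerate on the complementary subspace $\{(\sigma q(t)):q\in\cP_d\}$. As $\sigma^2=1$, this is the claim.
\end{proof}

Write $I<I'$ if $\max I<\min I'$.

\begin{lem}\label{lem:degenerate}
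Let $I_1<\dots<I_M$ and $J_1>\dots>J_M$ be nonempty subsets of $\cS$. Put $\Omega_k=\Omega(I_k,J_k)$ and $\Omega=\bigcup_k\Omega_k$. There are complex polynomials $p_k$ of degree at most $1$ and positive numbers $\mu_k,\nu_{t,\sigma}$, all depending on $R>0$, such that
\[
\lim_{R\to\infty}\mu_k\nu_{t,\sigma}e^{i\sigma p_k(t)}=
\begin{cases}1,&(t,\sigma)\in\Omega_k,\\0,&(t,\sigma)\in\Omega\setminus\Omega_k.\end{cases}
\]
\end{lem}

\begin{proof}
Choose $\beta_{j,1}$ strictly between $I_j$ and $I_{j+1}$, and $\beta_{j,-1}$ strictly between $J_{j+1}$ and $J_j$. Define
\[
\ell_k(t,\sigma)=\sigma\sum_{j<k}(\beta_{j,\sigma}-t).
\]
On $\Omega_k$, the difference $\ell_{j+1}-\ell_j$ is negative for $j<k$ and positive for $j\geq k$. So $\ell_k$ is the unique smallest of $\ell_1,\dots,\ell_M$ there. We can write $\ell_k(t,\sigma)=\gamma_k+\sigma g_k(t)$ with $\gamma_k=\frac12\sum_{j<k}(\beta_{j,1}-\beta_{j,-1})$ and $g_k\in\cP_1$. Take $p_k=iRg_k$, $\mu_k=e^{-R\gamma_k}$ and $\nu_{t,\sigma}=e^{R\min_j\ell_j(t,\sigma)}$. The product in the statement is then $e^{-R(\ell_k-\min_j\ell_j)}$.
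\end{proof}

The range of $dF(v)$ is
\[
T(v)=\sum_{k=1}^K(\R+i\cP_{d_k})x_k .
\]

\begin{lem}\label{lem:generic}
Under the assumptions of Theorem \ref{thm:above}, there is an open set $\Theta^\circ\subset\R^m$ with null complement such that, for every $v\in\Theta^\circ$:
\begin{enumerate}
\item[(a)] $dF(v)$ is injective;
\item[(b)] for each $k$, if $q\in\cP_{d_k}$ and $q\tilde qx_k\in T(v)$ for all $\tilde q\in\cP_{d_k}$, then $q=0$.
\end{enumerate}
\end{lem}

\begin{proof}
It suffices to treat one index in (b) at a time and intersect the resulting sets. Relabel so that this index is $1$ and $d_K=\max_{k\geq2}d_k$.

\emph{Step 1: block sizes.} We choose positive integers $n_k^+,n_k^-$ with
\[
n_1^++n_1^-=d_1+3,\quad n_1^\pm\geq2,\qquad n_k^++n_k^-=d_k+2\quad(k\geq2).
\]
For $1<k<K$, let one of $n_k^\pm$ equal $1$, so that $n_k^+-n_k^-=\pm d_k$. Choose each sign opposite to that of the running sum of these differences. Their total then has absolute value at most $d_K$.

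The difference $n_1^+-n_1^-$ can take any value from $1-d_1$ to $d_1-1$ in steps of $2$. Likewise, $n_K^+-n_K^-$ can take any value from $-d_K$ to $d_K$ in steps of $2$. We can therefore arrange that $|\sum_k(n_k^+-n_k^-)|\leq1$. Since $\sum_k(n_k^++n_k^-)=m+1\leq2N$, both $\sum_kn_k^+$ and $\sum_kn_k^-$ are at most $N$.

\emph{Step 2: block positions.} Choose $I_1<\dots<I_K$ and $J_1>\dots>J_K$ in $\cS$ with $|I_k|=n_k^+$ and $|J_k|=n_k^-$. Take $I_1,J_K$ to be initial segments of $\cS$ and $J_1,I_K$ to be final segments. For $k\in\{1,K\}$ we have $n_k^++n_k^-\leq d_k+3\leq N+1$, so $I_k$ and $J_k$ share at most an endpoint. For the other $k$, one of them is a singleton. Every pair $I_k,J_k$ is thus non-overlapping. Define $\Omega_k$ and $\Omega$ as in Lemma \ref{lem:degenerate}.

\emph{Step 3: a nonzero determinant.} For $p=(p_1,\dots,p_K)$, let $B(p)$ be the $m\times(m+1)$ matrix whose $k$th block of rows has the columns
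\[
e^{i\sigma p_k(t)}a_{d_k}(t,\sigma),\qquad(t,\sigma)\in\Omega .
\]
Let $c(p)$ be its vector of signed maximal minors, so that $B(p)c(p)=0$. Define
\[
\Delta(p)=\det\Big[\sum_{(t,\sigma)\in\Omega}c_{t,\sigma}(p)\,e^{i\sigma p_1(t)}\,t^{j+l}\Big]_{0\leq j,l\leq d_1}.
\]
This is an entire function of the coefficients of $p$. We claim that it is not identically zero.

Insert the complex polynomials of Lemma \ref{lem:degenerate}. Multiply the $k$th block of rows of $B(p)$ by $\mu_k$ and the column $(t,\sigma)$ by $\nu_{t,\sigma}$. As $R\to\infty$, the scaled matrix tends to the block diagonal matrix with blocks $A_{d_k}(I_k,J_k)$. By Lemma \ref{lem:block}, the limit has rank $m$ and its kernel is supported on $\Omega_1$. The vector $\tilde c$ of signed maximal minors of the scaled matrix therefore tends to a nonzero kernel vector $c^\infty$ of the first block, padded with zeros.

For large $R$, the vector $c(p)$ is a nonzero multiple of $(\nu_{t,\sigma}\tilde c_{t,\sigma})$. Moreover,
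\[
\mu_1\sum_{\Omega}\nu_{t,\sigma}\tilde c_{t,\sigma}e^{i\sigma p_1(t)}t^{j+l}\longrightarrow\sum_{\Omega_1}c^\infty_{t,\sigma}t^{j+l}.
\]
The limiting matrix is invertible by Lemma \ref{lem:block}(b), which proves the claim. Consequently, $\Delta(p)\neq0$ on an open set of \emph{real} $p$ with null complement.

\emph{Step 4: conclusion.} Fix such a real $p$ and any $\alpha_1,\dots,\alpha_K$. Then $c=c(p)\neq0$, so $B(p)$ has full row rank. A relation $\sum_k(\rho_k+iq_k)x_k=0$ and its complex conjugate give
\[
\sum_ke^{\alpha_k}\big(\rho_k+i\sigma q_k(t)\big)e^{i\sigma p_k(t)}=0,\qquad(t,\sigma)\in\Omega .
\]
This is a relation among the rows of $B(p)$, so all $\rho_k$ and $q_k$ vanish. This proves (a).

Extend $c$ by zero outside $\Omega$ and define the real-linear map
\[
\lambda(y)=\sum_{t\in\cS}\big(c_{t,1}y(t)+c_{t,-1}\overline{y(t)}\big).
\]
The equation $B(p)c=0$ says that $\lambda$ vanishes on $T(v)$. On the other hand,
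\[
\lambda(q\tilde qx_1)=e^{\alpha_1}\sum_\Omega c_{t,\sigma}e^{i\sigma p_1(t)}q(t)\tilde q(t)
\]
is a nondegenerate form on $\cP_{d_1}$, because $\Delta(p)\neq0$. This proves (b).
\end{proof}

We can now prove the theorem. The argument is a real-analytic version of the second-order criterion in \cite{cc,cov}.

\begin{proof}[Proof of Theorem \ref{thm:above}]
\emph{Step 1: degenerate competitors.} Let $Z\subset\C^N$ consist of $F(\R^m\setminus\Theta^\circ)$ and of all sums in \eqref{eq:model} with at least one term omitted. Smooth maps are locally Lipschitz, so $Z$ has zero $m$-dimensional Hausdorff measure. On $\Theta^\circ$ the map $F$ is locally bi-Lipschitz, so $\Theta^\circ\cap F^{-1}(Z)$ is null. It remains to consider pairs $(v,v')\in\Theta^\circ\times\Theta^\circ$ that give the same samples and different decompositions.

\emph{Step 2: two parametrizations of one manifold.} By the immersion theorem, each such pair has a neighborhood $U\times U'\subset\Theta^\circ\times\Theta^\circ$ with the following properties. The set $U$ is connected. The map $F$ embeds $U'$ onto the zero set of an analytic map $\Xi$ defined on an open set containing $F(U)$. No point of $U$ gives the same decomposition as a point of $U'$.

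Countably many such neighborhoods cover all the pairs. If the theorem is false, then for one of them $\Xi\circ F$ vanishes on a subset of $U$ of positive measure, and hence on all of $U$. Thus $\phi=(F|_{U'})^{-1}\circ F$ is an analytic map from $U$ to $U'$, with invertible differential, and
\begin{equation}
F\circ\phi=F. \label{eq:phi}
\end{equation}
Write $v'=\phi(v)$ and denote its components by $x_1',\dots,x_K'$.

\emph{Step 3: the real spans of the components agree.} Differentiating \eqref{eq:phi} once gives $T(v)=T(v')$. Differentiating twice gives
\[
d^2F(v)(a,b)\equiv d^2F(v')(d\phi\,a,d\phi\,b)\pmod{T(v)} .
\]
Hence $d\phi$ maps the space
\[
\cN(v)=\{a\in\R^m: d^2F(v)(a,b)\in T(v)\text{ for all }b\in\R^m\}
\]
onto $\cN(v')$, and $dF(v)\cN(v)=dF(v')\cN(v')$. For $a=(\rho_k,q_k)_k$ and $b=(\tilde\rho_k,\tilde q_k)_k$, we have
\[
d^2F(v)(a,b)=\sum_k(\rho_k+iq_k)(\tilde\rho_k+i\tilde q_k)x_k\equiv-\sum_kq_k\tilde q_kx_k\pmod{T(v)} .
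\]
By Lemma \ref{lem:generic}(b), $a\in\cN(v)$ if and only if all $q_k$ vanish. The same holds at $v'$. It follows that
\[
V:=\operatorname{span}_\R\{x_1,\dots,x_K\}=\operatorname{span}_\R\{x_1',\dots,x_K'\}\qquad\text{for every }v\in U.
\]

\emph{Step 4: the components agree.} Both lists are linearly independent over $\R$ by Lemma \ref{lem:generic}(a). So $x_l'=\sum_kC_{lk}x_k$ for an invertible real matrix $C$ that depends smoothly on $v$. Differentiate this identity in the direction that changes $p_k$ by $q\in\cP_{d_k}$. Modulo $V$, the right side gives $C_{lk}\,iqx_k$, and the left side lies in $i\cP_{d_l}x_l'$. By Lemma \ref{lem:generic}(a), the spaces $i\cP_{d_k}x_k$ have dimensions $d_k+1$ and are independent modulo $V$. Therefore
\[
\sum_{k:\,C_{lk}\neq0}(d_k+1)\leq d_l+1,\qquad l=1,\dots,K .
\]
Every column of $C$ has a nonzero entry. Summing these inequalities over $l$ shows that it has exactly one. Since $C$ is invertible, $x_l'=C_{l,\pi(l)}x_{\pi(l)}$ for a permutation $\pi$. The equality $\sum_lx_l'=\sum_kx_k$ now forces $C_{l,\pi(l)}=1$ for all $l$. So $v$ and $v'$ give the same decomposition, contrary to the choice of $U$ and $U'$.
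\end{proof}

We make two remarks on Theorem \ref{thm:above}. First, unequal degrees account for side information. If the rate of one chirp is known, demodulation turns that chirp into a sinusoid and $m$ drops to $4K-1$. Then $2K$ samples suffice almost everywhere. Second, under regular sampling the uniqueness is stable, even against competitors with arbitrarily large amplitudes.

\begin{cor}\label{cor:stable}
Let the sampling be regular, let $K\geq2$, let all degrees equal $d$, and let $2N>K(d+2)$. For almost every $v$ there are $\eta,\Lambda>0$, depending on $v$, with the following property. If $\|y'-F(v)\|\leq\eta$, then any decomposition of $y'$ can be ordered so that $\max_k\|x_k'-x_k\|\leq\Lambda\|y'-F(v)\|$.
\end{cor}

\begin{proof}
Expanding the phases in binomial polynomials, we can write each component uniquely as
\begin{equation}
x_k[n]=s_k\prod_{j=1}^dz_{kj}^{\binom nj},\qquad|z_{kj}|=1. \label{eq:torus}
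\end{equation}
We allow $s_k=0$ to cover zero members. In the coordinates $(s/(1+\|s\|),z)$, the graph $\Gamma$ of the sum map is semialgebraic of dimension $m$. The projection $Z'$ of $\overline\Gamma\setminus\Gamma$ to $\C^N$ has dimension less than $m$. It contains every limit of sums with $\|s\|\to\infty$. As in Step 1 above, almost every $v$ is identifiable, lies in $\Theta^\circ$, and has $F(v)\notin Z'$.

For such a $v$, any sequence of decompositions whose sums tend to $F(v)$ is bounded. Its limit points are decompositions of $F(v)$, so after reordering it converges to $(x_k)_k$. The estimate follows because $F$ is bi-Lipschitz near $v$.
\end{proof}

\section{The Critical Sample Size}\label{sec:critical}

In this section all degrees equal $d$, and
\begin{equation}
d\geq2,\qquad K\geq2,\qquad 2N=K(d+2). \label{eq:critical}
\end{equation}
For chirps this is the case $N=2K$. A point is called \emph{regular} for a map if the differential there is invertible.

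\subsection{An open set of ambiguous mixtures}

\begin{thm}\label{thm:ambiguous}
Assume \eqref{eq:critical}. For any set $\cS$ of $N$ instants and any $\delta>0$, there is a nonempty open set of regular points $v\in\Theta_\delta$ such that $F(v)$ has at least $2^{\lfloor K/2\rfloor}$ $\delta$-admissible decompositions.
\end{thm}

Put $L=\lfloor K/2\rfloor$ and $M=\lceil K/2\rceil$. We will take $M$ strong components and place a weak component next to each of $L$ of them, in two possible ways. Working modulo the tangent spaces of the strong components is the classical tangential projection; see \cite{cr} for its relation to uniqueness over $\C$. Two lemmas are needed.

\begin{lem}\label{lem:carriers}
There are sinusoids $u_k=e^{ip_k}$, $p_k\in\cP_1$, $1\leq k\leq M$, such that the following vectors form a real basis of $\C^N$:
\[
t^ju_k,\quad it^ju_k\qquad(1\leq k\leq L,\ 0\leq j\leq d+1),
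\]
together with $u_M$ and $it^ju_M$, $0\leq j\leq d$, if $K$ is odd.
\end{lem}

\begin{proof}
There are $2N$ vectors. Form the square matrix that has a row $(w,\overline w)$ for each of them, with columns indexed by $(t,\sigma)\in\cS\times\{1,-1\}$. Its entries are $t^je^{i\sigma p_k(t)}$ and $i\sigma t^je^{i\sigma p_k(t)}$. The determinant is an entire function of the coefficients of the $p_k$, and it suffices to show that it is not identically zero.

Partition $\cS$ as $I_1<\dots<I_M$ and as $J_1>\dots>J_M$, with $|I_k|=|J_k|=d+2$ for $k\leq L$. If $K$ is odd, then $d$ is even, and $I_M$ and $J_M$ are the last and the first $(d+2)/2$ instants. With the choices and scalings of Lemma \ref{lem:degenerate}, the matrix tends to a block diagonal one. For $k\leq L$, row operations turn the $k$th block into the direct sum of two Vandermonde matrices. For odd $K$, the last block is $A_d(I_M,J_M)$ up to row scaling, and Lemma \ref{lem:block}(a) applies. So the limit is invertible.
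\end{proof}

Let $[g]_j$ denote the coefficient of $t^j$ in the Taylor series of $g$ at $0$. Define $H:\R\times\cP_d\to\R^{d+2}$ by
\[
H(\alpha,q)=e^\alpha\big([\cos q]_1,\dots,[\cos q]_{d+1},[\sin q]_{d+1}\big).
\]

\begin{lem}\label{lem:twin}
For $d\geq2$ there is $q\in\cP_d$ with $\sin q(0)\neq0$ such that $(0,q)$ and $(0,-q)$ are regular points of $H$ with the same image.
\end{lem}

\begin{proof}
Replacing $q$ by $-q$ only changes the sign of the last coordinate of $H$. It is thus enough to find a regular point $(0,q)$ with $\sin q(0)\neq0$ and $[\sin q]_{d+1}=0$.

Assume $\sin q(0)\neq0$, and let $(\rho,Q)$ be in the kernel of $dH(0,q)$. Then, for some real constant $c$,
\[
\rho\cos q-Q\sin q\equiv c\pmod{t^{d+2}},\qquad[\rho\sin q+Q\cos q]_{d+1}=0 .
\]
The first relation gives $Q\equiv\rho\cot q-c\csc q$. Using $[Q]_{d+1}=0$ and then the second relation, we obtain
\[
\rho[\cot q]_{d+1}=c[\csc q]_{d+1},\qquad\rho[\csc q]_{d+1}=c[\cot q]_{d+1}.
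\]
We have $\csc q+\cot q=\cot(q/2)$ and $\csc q-\cot q=\tan(q/2)$. So the kernel is zero whenever
\begin{equation}
[\cot(q/2)]_{d+1}\neq0\quad\text{and}\quad[\tan(q/2)]_{d+1}\neq0. \label{eq:tancot}
\end{equation}

If $d$ is even, take $q=\frac\pi2+t$. Then $[\sin q]_{d+1}=[\cos t]_{d+1}=0$. The two coefficients in \eqref{eq:tancot} are $\mp[\tan t]_{d+1}$, which are nonzero.

If $d\geq3$ is odd, take $q=\theta+t+\kappa t^d$. For any function $\Phi$ analytic at $\theta$,
\[
[\Phi(q)]_{d+1}=\frac{\Phi^{(d+1)}(\theta)}{(d+1)!}+\kappa\Phi''(\theta).
\]
The choice $\kappa=(-1)^{(d+1)/2}/(d+1)!$ gives $[\sin q]_{d+1}=0$ for every $\theta$. Each coefficient in \eqref{eq:tancot} is then a meromorphic function of $\theta$. Its first term has poles of order $d+2>3$, while its second term has poles of order $3$, so it is not identically zero. Hence \eqref{eq:tancot} holds for some $\theta\in(0,\pi)$.
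\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ambiguous}]
We twice use the following consequence of the inverse function theorem. If maps $\Psi_r$ converge to $\Psi$ in $C^1$ near a regular point $\xi$ of $\Psi$, then eventually $\Psi_r$ takes the value $\Psi(\xi)$ at a regular point, and these points tend to $\xi$.

Let $G(w)$ be the sum of $M$ components of degree $d$ with parameter vector $w$, and let $w_0$ describe the sinusoids of Lemma \ref{lem:carriers}. By that lemma, $dG(w_0)$ is injective. If $T_0$ is its range, then for each $\eps>0$ the vectors
\[
\eps tu_k,\ \eps^2t^2u_k,\ \dots,\ \eps^{d+1}t^{d+1}u_k,\ i\eps^{d+1}t^{d+1}u_k\qquad(1\leq k\leq L)
\]
form a basis of $\C^N/T_0$. Let $\Pi_\eps:\C^N\to\R^{L(d+2)}$ give the coordinates in this basis. Its kernel is $T_0$, and its norm is $O(\eps^{-d-1})$ as $\eps\to0$.

For $\xi=(\alpha_k,q_k)_{k=1}^L\in(\R\times\cP_d)^L$, put
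\[
X_\eps(\xi)=\sum_{k=1}^Le^{\alpha_k+iq_k(\eps t)}u_k .
\]
Expand each exponential to order $d+1$ in $\eps t$. The remainder and its $\xi$-derivative are $O(\eps^{d+2})$, locally uniformly in $\xi$. The constant terms and the imaginary terms of degree at most $d$ contribute vectors in $T_0$. Therefore
\[
\Pi_\eps X_\eps(\xi)\longrightarrow\big(H(\alpha_k,q_k)\big)_{k=1}^L
\]
locally in $C^1$. With $q$ from Lemma \ref{lem:twin}, the $2^L$ points given by $(\alpha_k,q_k)=(0,\pm q)$ are regular for the limit map and have the same image. For small $\eps$, the map $\Pi_\eps X_\eps$ thus has $2^L$ nearby regular points $\xi^{(1)},\dots,\xi^{(2^L)}$ with the same image.

As $\eps\to0$, the $k$th summand of $X_\eps(\xi^{(j)})$ tends to $e^{\pm iq(0)}u_k$, with the corresponding sign. These $2L$ limits are distinct, because $\sin q(0)\neq0$ and the $u_k$ are independent over $\C$. The rates of the summands are $O(\eps^d)$. Fix $\eps$ so small that the $2^L$ unordered lists of summands are distinct and all their rates lie in $(-\delta,\delta)$.

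The vectors $X_\eps(\xi^{(j)})$ are congruent modulo $T_0$. So there are $\omega^{(j)}$ such that
\[
\Psi(\omega,\xi)=dG(w_0)\omega+X_\eps(\xi)
\]
takes the same value at all the points $(\omega^{(j)},\xi^{(j)})$. These points are regular, since $dG(w_0)$ is an isomorphism onto $T_0$ and $dX_\eps(\xi^{(j)})$ induces an isomorphism onto $\C^N/T_0$. As $r\downarrow0$, the maps
\[
\Psi_r(\omega,\xi)=\frac{G(w_0+r\omega)+rX_\eps(\xi)-G(w_0)}{r}
\]
converge to $\Psi$ locally in $C^1$. Now $G(w_0+r\omega)+rX_\eps(\xi)$ is the map $F$ after an invertible affine change of parameters. For small $r$, we therefore obtain $2^L$ regular points of $F$ with the same image.

At these points the $M$ strong components have moduli near $1$ and rates $O(r)$, and the $L$ weak components have moduli $O(r)$. So the points lie in the interior of $\Theta_\delta$, and their weak components distinguish the $2^L$ decompositions. By the inverse function theorem, all these decompositions persist for every signal near the common image.
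\end{proof}

Theorems \ref{thm:below}--\ref{thm:ambiguous} give the exact threshold.

\begin{cor}\label{cor:threshold}
Let $K\geq2$, let all degrees equal $d\geq2$, let $\cS$ be any set of $N>d$ instants, and let $\delta>0$. The following are equivalent:
\begin{enumerate}
\item[(a)] almost every $v\in\R^m$ is identifiable;
\item[(b)] almost every $v\in\Theta_\delta$ is $\delta$-identifiable;
\item[(c)] $N\geq\lfloor K(d+2)/2\rfloor+1$.
\end{enumerate}
For chirps, condition (c) is $N\geq2K+1$.
\end{cor}

\begin{proof}
Condition (c) gives $2N>m$ and $N\geq d+2$, so it implies (a) by Theorem \ref{thm:above}. Clearly (a) implies (b). If (c) fails, then (b) fails by Theorem \ref{thm:below} when $2N<m$, and by Theorem \ref{thm:ambiguous} when $2N=m$.
\end{proof}

\subsection{An open set of identifiable mixtures}

The critical sample size is nevertheless attained if the prior is narrow enough. For chirps, this is the attainability that was tested numerically in \cite{ygw}, although our range of $\delta$ is much smaller than the values used there.

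\begin{thm}\label{thm:attain}
Assume \eqref{eq:critical} and regular sampling, and put $D=2^{Kd}N^{2Nd}$. If $0<\delta<1/(2\,d!\,D)$, then $\Theta_\delta$ contains a nonempty open set of $\delta$-identifiable parameter vectors.
\end{thm}

\begin{proof}
We slide the prior interval until it contains exactly one decomposition. In \eqref{eq:torus} we have $z_{kd}=e^{i2\pi d!\tau_k}$, so a component determines its rate exactly as a point of the circle $\mathbb T=\R/(\frac1{d!}\Z)$. For $c\in\R$, let $E_c$ be multiplication by $e^{-i2\pi ct^d}$. This unitary map gives a bijection between the decompositions of $y$ and those of $E_cy$, and it subtracts $c$ from every rate.

\emph{Step 1: almost every signal has at most $D$ decompositions.} By Sard's theorem and a dimension count, almost every $y\in\C^N$ is a regular value of $F$ and is not a sum of fewer than $K$ components. For such $y$, consider the equations $\sum_kx_k=y$ and $|z_{kj}|^2=1$ in the real and imaginary parts of the variables in \eqref{eq:torus}. There are $2N+Kd=2K(d+1)$ real equations in as many unknowns, and all their real solutions are nonsingular. The first $2N$ equations have degree at most $\sum_{j=0}^d\binom{N-1}{j}\leq N^d$, and the others have degree $2$. By B\'ezout's bound, $y$ has at most $D$ decompositions.

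\emph{Step 2: almost surely, different decompositions share no rate.} Let $Q\subset\R^m$ be the set of $v$ for which $F(v)$ has another decomposition containing a component of rate $\tau_K(v)$ in $\mathbb T$. This set is measurable, since it is semialgebraic in the coordinates \eqref{eq:torus}.

The map $E_c$ identifies the slice $\tau_K=c$ with the model of degrees $(d,\dots,d,d-1)$, which has $2N-1$ parameters. A component whose rate is $0$ in $\mathbb T$ has $z_{kd}=1$ and is a component of degree $d-1$. So the points of $Q$ in this slice are not identifiable in that model. Since $N\geq d+2$, Theorem \ref{thm:above} shows that they form a null subset of the slice. By Fubini's theorem $Q$ is null, and hence so is $F(Q)$. After relabeling, every $y$ from Step 1 with two decompositions that share a rate belongs to $F(Q)$.

\emph{Step 3: sliding the interval.} Let $Y$ be the set of signals that satisfy the conclusions of Steps 1 and 2 and have a decomposition with all rates in $(-\delta,\delta)$. It has positive measure, because $F$ has regular points in the interior of $\Theta_\delta$ by Theorem \ref{thm:ambiguous}.

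Fix $y\in Y$. For each decomposition of $y$, the centers $c\in\mathbb T$ for which all its rates lie in $[c-\delta,c+\delta]$ form the set $\bigcap_k[\tau_k-\delta,\tau_k+\delta]$. Each of these arcs is shorter than half of $\mathbb T$. The intersection is therefore empty or a closed arc, possibly a point, that starts at some $\tau_k-\delta$. By Step 2, the arcs of different decompositions have different starting points. At least one has positive length. Their total length is at most $2\delta D<1/d!$, so some point of $\mathbb T$ lies in none of them.

Move from that point in the positive direction until the first arc of positive length begins. Immediately afterwards there is an open interval of centers that lie in this arc and in no other. For every $c$ in this interval, $E_cy$ belongs to the set $W$ of signals with exactly one $\delta$-admissible decomposition.

\emph{Step 4: an open set.} If $W$ were null, Fubini's theorem would give $E_cy\notin W$ for almost every pair $(y,c)$, contradicting Step 3. The set $W$ is semialgebraic by \eqref{eq:torus}, so it has interior points. Choose one that is not a sum of fewer than $K$ components, and write it as $F(v)$ with $v\in\Theta_\delta$. By continuity, all points of $\Theta_\delta$ near $v$ are $\delta$-identifiable. They include a nonempty open subset of $\R^m$.
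\end{proof}

\section{Examples}\label{sec:examples}

In \emph{Example 1}, we illustrate Lemma \ref{lem:generic} for $K=3$ chirps and $N=7$ regularly spaced samples. One may take
\[
I_1=\{0,1,2\},\ J_1=\{5,6\},\qquad I_2=\{3,4,5\},\ J_2=\{4\},\qquad I_3=\{6\},\ J_3=\{0,1,2\}.
\]
The last two blocks are invertible. The kernel of the first is spanned by the vector with entries $(4,-9,5)$ on $I_1$ and $(-1,1)$ on $J_1$. In the basis $1,t,t^2$, the form in Lemma \ref{lem:block}(b) has determinant
\[
\det\begin{bmatrix}0&2&22\\2&22&122\\22&122&742\end{bmatrix}=-2880\neq0 .
\]

In \emph{Example 2}, we give an exact ambiguity for $K=2$, $N=4$ and $\delta=0.05$, a setting used in the experiments of \cite{ygw}. Let
\[
y[n]=\Big(6+\frac{i}{\sqrt3}\Big)+\frac{2i}{\sqrt3}\,e^{i2\pi n/3}.
\]
Both components have rate $0$, and the first four samples are $6+i\sqrt3,\ 5,\ 7,\ 6+i\sqrt3$. With $\psi=\arctan(\sqrt3/6)$, the signal
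\[
\tilde y[n]=e^{i\psi(n-1)(n-2)}\,\overline{y[n]}
\]
has the same four samples. It is a sum of two chirps of rate $\psi/(2\pi)<0.046$, so both decompositions are $\delta$-admissible. The fifth sample separates the two signals, since $y[4]=5$ and $\tilde y[4]=5e^{6i\psi}$.

\section{Conclusions}\label{sec:conclusion}

The smallest number of noiseless samples that identifies almost every mixture of $K\geq2$ chirps was shown to be $2K+1$, for any sampling instants and with or without a prior bound on the chirp rates. At $N=2K$ an open set of mixtures is always ambiguous. Under regular sampling and a sufficiently narrow prior, another open set is identifiable. The same picture holds for polynomial phases of every degree $d\geq2$.

Several questions are not settled here. Theorem \ref{thm:above} leaves out a null set of signals and does not provide an efficient recovery algorithm. The constants in Corollary \ref{cor:stable} are not explicit. Finally, the range of $\delta$ in Theorem \ref{thm:attain} comes from a crude count of solutions, and it would be interesting to find the largest range in which $2K$ samples identify an open set of mixtures.

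\begin{thebibliography}{99}

\bibitem{klauder} J.~R. Klauder, A.~C. Price, S.~Darlington, W.~J. Albersheim, The theory and design of chirp radars, Bell Syst. Tech. J. 39 (1960) 745--808.

\bibitem{ozaktas} H.~M. Ozaktas, O.~Arikan, M.~A. Kutay, G.~Bozdagi, Digital computation of the fractional Fourier transform, IEEE Trans. Signal Process. 44 (1996) 2141--2150.

\bibitem{xia} X.-G. Xia, Discrete chirp-Fourier transform and its application to chirp rate estimation, IEEE Trans. Signal Process. 48 (2000) 3122--3133.

\bibitem{yangxi} D.~Yang, F.~Xi, Gridless chirp parameter retrieval via constrained two-dimensional atomic norm minimization, arXiv:2503.15164 (2025).

\bibitem{ygw} Z.~Yang, S.~Ge, W.~Wang, Pursuing the limit of chirp parameter identifiability: A computational approach, arXiv:2507.01286 (2025).

\bibitem{wax} M.~Wax, I.~Ziskind, On unique localization of multiple sources by passive sensor arrays, IEEE Trans. Acoust. Speech Signal Process. 37 (1989) 996--1000.

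\bibitem{sontag} E.~D. Sontag, For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification, J. Nonlinear Sci. 12 (2002) 553--583.

\bibitem{alberti} G.~S. Alberti, D.~Poletti, S.~Sanna, M.~Santacesaria, Analytic inverse problems with finitely many random measurements, arXiv:2608.14324 (2026).

\bibitem{cc} L.~Chiantini, C.~Ciliberto, Weakly defective varieties, Trans. Amer. Math. Soc. 354 (2002) 151--178.

\bibitem{cov} L.~Chiantini, G.~Ottaviani, N.~Vannieuwenhoven, An algorithm for generic and low-rank specific identifiability of complex tensors, SIAM J. Matrix Anal. Appl. 35 (2014) 1265--1287.

\bibitem{mm} A.~Massarenti, M.~Mella, Bronowski's conjecture and the identifiability of projective varieties, arXiv:2210.13524.

\bibitem{mckilliam} R.~G. McKilliam, I.~V.~L. Clarkson, Identifiability and aliasing in polynomial-phase signals, IEEE Trans. Signal Process. 57 (2009) 4554--4557.

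\bibitem{bcr} J.~Bochnak, M.~Coste, M.-F. Roy, Real Algebraic Geometry, Springer, 1998.

\bibitem{draisma} J.~Draisma, A tropical approach to secant dimensions, J. Pure Appl. Algebra 212 (2008) 349--363.

\bibitem{lmr} A.~Laface, A.~Massarenti, R.~Rischter, On secant defectiveness and identifiability of Segre--Veronese varieties, arXiv:2006.02395.

\bibitem{gkz} I.~M. Gelfand, M.~M. Kapranov, A.~V. Zelevinsky, Discriminants, Resultants, and Multidimensional Determinants, Birkh\"auser, 1994.

\bibitem{cr} C.~Ciliberto, F.~Russo, Varieties with minimal secant degree and linear systems of maximal dimension on surfaces, Adv. Math. 200 (2006) 1--50.

\end{thebibliography}

\end{document}
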